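# The Rank-Two Feasible Direction Algorithm with a Reduced Shift: Undecidable Termination and Stable Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-two feasible direction algorithm for binary quadratic programming is known to terminate when the cost matrix is shifted to be positive definite. We ask what happens when only a fraction $s<1$ of the shift needed for semidefiniteness is used. For every rational $s\in[0,1)$, there is a fixed regular graph on which it is undecidable whether the algorithm, run in exact arithmetic from a given rational point, terminates. The construction also gives a bipartite graph on which the Mixing method need not converge, and on which it is undecidable whether its limiting value is near the optimum or near half of it. These runs start at special points, and their normalizing denominators approach zero. For random starting points the answer depends on the rank. At rank two, every $s<1$ admits a graph with an open set of nonterminating starts. At rank at least three, if $s>1/2$ and the shifted matrix is nonsingular, almost every run converges unless its denominators come arbitrarily close to zero. The constant $1/2$ is sharp.

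## 1. Introduction

We study the rank-two relaxation of binary quadratic programming [1, 2]. With its two columns written as one complex vector $z=x+iy$, it reads

$$\max\ z^*Cz\qquad\text{s.t. } |z_j|=1,\quad j=1,\dots,n, \tag{1}$$

where $C$ is real and symmetric. The feasible direction algorithm of Mu and Zhang [1] is

$$z^{k+1}=\mathcal N(Cz^k),\qquad \mathcal N(u)_j=u_j/|u_j|, \tag{2}$$

and it stops when $\|z^{k+1}-z^k\|<\epsilon$. A multiple of the identity is first added to make $C$ positive definite, and termination then follows within about $n\lambda_{\max}(C)/(\epsilon^2\lambda_{\min}(C))$ iterations. This shift leaves the maximizers unchanged but shortens the steps. It is therefore natural to ask what the algorithm can do when the shift is reduced. For the max-cut problem on a graph with adjacency matrix $A$ and largest eigenvalue $\rho$, we put

$$C_s=s\rho I-A,\qquad s\ge0. \tag{3}$$

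This matrix is positive semidefinite exactly when $s\ge1$.

Earlier work suggests that nothing worse than a cycle of length two can occur. The low-rank feasible direction method [3] and the generalized power method [4, 5] are analyzed under convexity. Without it, Goles and Olivos [6] proved that the binary version of (2) has eventual period at most two for every symmetric matrix. Marcus and Westervelt [7] obtained the analogue for sigmoid units. Sarlette and Sepulchre [8] note that synchronous updates on the circle can cycle. Šíma, Orponen, and Antti-Poika [9] made symmetric analog networks Turing universal, but with an external clock.

The sequential version of (2), without shift, is the Mixing method. Wang, Chang, and Kolter [10] prove its convergence assuming that the denominators stay away from zero, and Erdogdu et al. [11] point out that this is hard to verify in advance. Bolte and Pauwels [12] constructed smooth convex functions on which alternating minimization does not converge. We know of no earlier example for a quadratic objective on a product of circles with unique coordinate maximizers.

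We show that the period-two picture fails for (2), although the iteration has a Lyapunov function. For each rational $s\in[0,1)$, one fixed graph simulates a universal machine without a clock, and suitable graphs realize every asymptotic period (Theorem 8). On a fixed bipartite graph, the limiting value of the Mixing method cannot be computed within a factor better than two (Theorem 9). Both results concern exact arithmetic and specially constructed rational starts. Simulating machines by piecewise affine maps is classical [13]. The new step is to obtain one-directional interactions from a symmetric matrix.

Finally, we treat random starts (Theorem 11). For nonsingular $C_s$, and apart from runs whose denominators approach zero, any $s>1/2$ suffices at rank at least three. At rank two, no $s<1$ suffices for all graphs.

## 2. The Feasible Direction Iteration with a Reduced Shift

At rank $p\ge2$, the variable is a matrix $V\in\mathbb R^{n\times p}$ with unit rows $v_j$. The iteration is $V^{k+1}=T(V^k)$, where $T(V)=\mathcal N(CV)$ and $\mathcal N$ normalizes rows. Its *denominators* are $\lambda_j^k=\|(CV^k)_j\|$. A start is *admissible* if no denominator ever vanishes, and *nondegenerate* if $\inf_{j,k}\lambda_j^k>0$. A point is *rational* if its real coordinates are rational. The two lemmas of this section use standard arguments.

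**Lemma 1.** *Let $C=C_s$ for a connected graph, with $s\ge1$. From every admissible start, $V^{k+1}-V^k\to0$.*

*Proof.* Put $f(V)=\langle V,CV\rangle$ and $d^k=V^{k+1}-V^k$. Then
$$f(V^{k+1})-f(V^k)=\langle d^k,Cd^k\rangle+\sum_j\lambda_j^k\|d_j^k\|^2 .$$
Both terms are nonnegative, so both tend to zero. This settles $s>1$.

For $s=1$, we have $\sum_j\lambda_j^k\ge f(V^k)\ge f(V^0)>0$. Hence every accumulation point of $d^k$ has a zero row. Its columns lie in $\ker C$, which is spanned by the positive Perron vector, so it is zero. □

For any symmetric $C$, the function $g(V,W)=\langle W,CV\rangle$ is a Lyapunov function. Indeed, $g_k=g(V^k,V^{k+1})$ satisfies

$$g_{k+1}-g_k=\frac12\sum_j\lambda_j^{k+1}\|v_j^{k+2}-v_j^k\|^2 . \tag{4}$$

**Lemma 2.** *For any symmetric $C$ and any nondegenerate start, $V^{2k}\to V$ and $V^{2k+1}\to W$, where $T(V)=W$ and $T(W)=V$.*

*Proof.* We use the Łojasiewicz argument, as in [14]. Put $a_k=\|V^{k+2}-V^k\|$ and $u_k=\lim_l g_l-g_k$. By (4), $u_k-u_{k+1}\ge ca_k^2$ for some $c>0$. If some $u_k$ is zero, all later $a_k$ vanish, so assume $u_k>0$.

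At $(V^k,V^{k+1})$, the Riemannian gradient of $g$ is zero in the second argument and $O(a_k)$ in the first. Since $g$ is analytic on a compact manifold, the Łojasiewicz inequality gives $u_k^\vartheta=O(a_k)$ for some $\vartheta\in(0,1)$. By concavity,
$$u_k^{1-\vartheta}-u_{k+1}^{1-\vartheta}\ge(1-\vartheta)u_k^{-\vartheta}(u_k-u_{k+1})\ge c'a_k$$
for large $k$. Thus $\sum a_k<\infty$. The map $T$ is continuous at both limits, by nondegeneracy. □

## 3. A Symmetric Iteration That Performs Zero Tests

For $\xi\in\mathbb Z^m$, let $\chi(\xi)_j=1$ if $\xi_j=0$, and $\chi(\xi)_j=0$ otherwise. A *test map* is a map

$$F(\xi)=G\xi+H\chi(\xi)+b, \tag{5}$$

where $G,H,b$ are integral and the powers of $G$ are bounded. In this section we simulate every test map by (2).

The idea is as follows. Couple the real parts of a unit near $1$ and a unit near $i$. The second unit moves by a multiple of the squared displacement of the first. The reaction on the first unit only changes its denominator slightly. At a small scale, the coupling therefore acts in one direction.

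### 3.1. Separating Real and Imaginary Parts

A *scheme* has left units $z$, right units $w$, and maps

$$\begin{aligned}\Phi(z)&=\mathcal N(P\operatorname{Re}z+iQ\operatorname{Im}z+u),\\ \Psi(w)&=\mathcal N(P^T\operatorname{Re}w+iQ^T\operatorname{Im}w+h).\end{aligned} \tag{6}$$

Here $P,Q$ are rational matrices, and $u,h$ are rational complex vectors. Write $\hat z=(z,1,i,\bar z,1,-i)$.

**Lemma 3.** *For every scheme there is a matrix $B$ with even integer entries such that $\mathcal N(B\hat z)=\widehat{\Phi(z)}$ and $\mathcal N(B^T\hat w)=\widehat{\Psi(w)}$ whenever the right sides are defined.*

*Proof.* Take an integer $\kappa>\|u\|_1+\|h\|_1$ and put
$$P_1=\begin{pmatrix}P&\operatorname{Re}u&0\\ \operatorname{Re}h^T&\kappa&0\\0&0&0\end{pmatrix},\qquad Q_1=\begin{pmatrix}Q&0&\operatorname{Im}u\\0&0&0\\ \operatorname{Im}h^T&0&\kappa\end{pmatrix}.$$
For $y=(z,1,i)$, the vector $y'=P_1\operatorname{Re}y+iQ_1\operatorname{Im}y$ normalizes to $(\Phi(z),1,i)$. Moreover,
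$$\begin{pmatrix}P_1+Q_1&P_1-Q_1\\P_1-Q_1&P_1+Q_1\end{pmatrix}\begin{pmatrix}y\\\bar y\end{pmatrix}=2\begin{pmatrix}y'\\\overline{y'}\end{pmatrix}.$$
The same computation applies to the transposes. Take for $B$ a suitable positive integer multiple of this block matrix. □

### 3.2. The Scheme for a Test Map

Fix $F$. In the rest of this section, all constants, including those in $O(\cdot)$, depend only on $F$. If $\xi^{k+2}=F(\xi^k)$, then $\eta^k=(\xi^k,\xi^{k+1})$ satisfies

$$\eta^{k+1}=G_1\eta^k+H_1\chi(\xi^k)+b_1,\qquad G_1=\begin{pmatrix}0&I\\G&0\end{pmatrix},\quad H_1=\begin{pmatrix}0\\H\end{pmatrix},\quad b_1=\begin{pmatrix}0\\b\end{pmatrix}. \tag{7}$$

The powers of $G_1$ are bounded.

The left units are a reference $0$, registers $\alpha_j,\beta_j$ ($j\le2m$), probes $\pi_j$, and outputs $\omega_j$ ($j\le m$). For a real vector $e$ indexed by these units, define the linear forms

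$$D_j(e)=\frac{e_{\alpha_j}-e_{\beta_j}}4,\qquad X_j(e)=\frac{e_{\omega_j}-e_0}3,\qquad Y(e)=G_1D(e)+H_1X(e)+e_0b_1,$$

$$L_0=e_0,\quad L_{\alpha_j}=Y_j+e_0,\quad L_{\beta_j}=Y_j-e_0,\quad L_{\pi_j}=16Y_{m+j},\quad L_{\omega_j}=4e_0. \tag{8}$$

The right units are two units $a^+,a^-$ for each left unit $a$, and $m$ *sign units*, indexed by $j$. Define the matrix $U$ by $(Ue)_{a^\pm}=(L_a(e)\pm e_0)/2$. The nonzero data of the scheme are

$$\begin{gathered}P_{a^\pm,c}=-2U_{a^\pm,c},\qquad Q_{a^\pm,a}=\mp2,\qquad u_{a^\pm}=2\sum_cU_{a^\pm,c}+i,\\ P_{j,\pi_j}=-1,\qquad P_{j,\omega_j}=1,\qquad h_{\pi_j}=h_{\omega_j}=3,\qquad h_a=1\ \text{otherwise}.\end{gathered}$$

Write $z_a=\exp(i\theta_a)$, $e_a=2-2\cos\theta_a$, and $w_{a^\pm}=\sin\phi_{a^\pm}+i\cos\phi_{a^\pm}$. Let $\sigma_j$ be the value of sign unit $j$. One *round*, $w=\Phi(z)$ followed by $\tilde z=\Psi(w)$, is exactly

$$\begin{aligned}w_{a^\pm}&=\mathcal N\big((Ue)_{a^\pm}+i(1\mp2\sin\theta_a)\big),\\ \sigma_j&=\mathcal N\big((e_{\pi_j}-e_{\omega_j})/2\big),\\ \tilde z_a&=\mathcal N\big(h_a(\sigma)-2(U^T\sin\phi)_a+2i(\cos\phi_{a^-}-\cos\phi_{a^+})\big),\end{aligned} \tag{9}$$

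where $h_{\pi_j}(\sigma)=3-\sigma_j$, $h_{\omega_j}(\sigma)=3+\sigma_j$, and $h_a(\sigma)=1$ otherwise.

### 3.3. The Error Analysis

We write $\theta=rt$ with $r>0$ and $t_0=1$. Squares of vectors are taken entrywise.

**Lemma 4.** *Suppose that $\|t\|_\infty\le R$, that $rR^9$ is below a sufficiently small constant, and that $|t_{\pi_j}|\ne|t_{\omega_j}|$ for all $j$. Then the round is defined, and $\sigma_j=\operatorname{sign}(|t_{\pi_j}|-|t_{\omega_j}|)$. The new angles $\tilde\theta=\tilde r\tilde t$ satisfy $0<\tilde r\le2r^4$ and*

$$\begin{gathered}\tilde t_a=\frac{L_a(t^2)}{h_a(\sigma)}+O(rR^7),\\ D(\tilde t^2)=Y(t^2)+O(rR^9),\qquad X_j(\tilde t^2)=\frac{1-\sigma_j}2+O(rR^7).\end{gathered} \tag{10}$$

*This remains true if each angle $\phi_{a^\pm}$ is changed by at most $r^3$ before $\Psi$ is applied.*

*Proof.* Put $\delta=rR$. The formula for $\sigma_j$ holds because $e_a$ increases with $|\theta_a|$. Since $e=\theta^2+O(\delta^4)$, the first line of (9) gives $\phi=U\theta^2+O(\delta^3)$. This estimate survives the permitted change. Consequently,
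$$2(\cos\phi_{a^-}-\cos\phi_{a^+})=(U\theta^2)_{a^+}^2-(U\theta^2)_{a^-}^2+O(\delta^5)=\theta_0^2L_a(\theta^2)+O(\delta^5).$$
The real part in the last line of (9) is $h_a(\sigma)+O(\delta^2)$, and $h_a(\sigma)\ge1$. Hence
$$\tilde\theta_a=r^4\big(L_a(t^2)/h_a(\sigma)+O(rR^5)\big).$$
For $a=0$, this gives $\tilde r=r^4(1+O(rR^5))$. Dividing by $\tilde r$ and using $L_a(t^2)=O(R^2)$ gives the first estimate in (10).

The second follows from $((Y_j+1)^2-(Y_j-1)^2)/4=Y_j$ and $Y(t^2)=O(R^2)$. The third follows because $4/(3+\sigma_j)$ is $1$ for $\sigma_j=1$ and $2$ for $\sigma_j=-1$. □

**Lemma 5.** *Let $\xi^{k+2}=F(\xi^k)$ for $k\ge0$. From $\xi^0,\xi^1$ one can compute a rational left state from which all rounds are defined, the signs in round $k=0,1,\dots$ are*
$$\sigma^k=\mathbf 1-2\chi(\xi^{k+1}),$$
*and the angles $\theta,\phi$ tend to zero. The changes permitted in Lemma 4 may be made in any round.*

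*Proof.* The norm $\|v\|_*=\sup_{l\ge0}\|G_1^lv\|_\infty$ dominates $\|v\|_\infty$ and satisfies $\|G_1v\|_*\le\|v\|_*$. Choose $K_0\ge1$ with $\|H_1v\|_*\le K_0\|v\|_\infty$. Define the ideal value $\tau^k$ of $t^k$ by

$$\begin{gathered}\tau_0^k=1,\qquad \tau^k_{\alpha_j}=\eta_j^k+1,\qquad\tau^k_{\beta_j}=\eta_j^k-1,\\ \tau^k_{\omega_j}=1+\chi(\xi^k)_j,\qquad\tau^k_{\pi_j}=\frac{8\,\xi_j^{k+1}}{1+\chi(\xi^k)_j}.\end{gathered}$$

By (7), $\|\eta^k\|_*\le\|\eta^0\|_*+O(k)$. We can therefore compute $R$ such that $\|\tau^k\|_\infty+1\le2^kR$ for all $k$. Measure the error by
$$\Delta_k=\|D((t^k)^2)-\eta^k\|_*+K_0\|X((t^k)^2)-\chi(\xi^k)\|_\infty ,$$
which vanishes when $t^k=\tau^k$.

Start at $z_a=(2+ir\tau_a^0)/(2-ir\tau_a^0)$ for a small positive rational $r$. Then $0<r_0\le r$, $t^0=\tau^0+O(r^2R^3)$, and $\Delta_0=O(r^2R^4)$. Put $\gamma_k=K_1rR^92^{-k}$, with $K_1$ a sufficiently large constant. Take $r$ so small that $2r^3\le2^{-10}$, $\sum_k\gamma_k\le0.01$, Lemma 4 applies at scale $rR^9$, and the following inequalities hold for $k=0$:

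$$0<r_k\le2^{-10k}r,\qquad\|t^k-\tau^k\|_\infty\le\frac14,\qquad\Delta_k\le0.01+\sum_{l<k}\gamma_l. \tag{11}$$

Assume (11) for some $k$. If $\xi_j^{k+1}=0$, then $|t^k_{\pi_j}|\le1/4<3/4\le t^k_{\omega_j}$. Otherwise, $|t^k_{\pi_j}|\ge15/4>9/4\ge t^k_{\omega_j}$. Also $\|t^k\|_\infty\le2^kR$, and $r_k(2^kR)^9\le rR^92^{-k}$. Thus Lemma 4 applies, the signs are as claimed, and the errors in (10) are at most a small multiple of $\gamma_k$.

By (7), $\|Y((t^k)^2)-\eta^{k+1}\|_*\le\Delta_k$. Substituting this and the signs in (8) and (10), we obtain
$$\Delta_{k+1}\le\Delta_k+\gamma_k,\qquad\|t^{k+1}-\tau^{k+1}\|_\infty\le8\Delta_k+\gamma_k\le0.17 .$$
Together with $r_{k+1}\le2r_k^4$, this proves (11) for $k+1$. Finally, $\|\theta^k\|_\infty\le r_k2^kR\to0$, and hence $\phi^k\to0$. □

**Lemma 6.** *For every test map there is an even integer matrix $M=\begin{pmatrix}0&B^T\\B&0\end{pmatrix}$ with the following property. If $\zeta^{k+4}=F(\zeta^k)$ for $k\ge0$, one can compute from $\zeta^0,\dots,\zeta^3$ an admissible rational start for (2) with $C=M$. At every time $k$, certain $2m$ coordinates form two copies of $\mathbf 1-2\chi(\zeta^{k+2})$. All other coordinates converge.*

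*Proof.* Apply Lemma 3 to the scheme above. The iteration becomes $(z,w)\mapsto(\Psi(w),\Phi(z))$, which consists of two independent interleaved runs of the scheme.

For the initial left state, use Lemma 5 with $\xi^k=\zeta^{2k+1}$. This gives the required signs at odd times.

For the initial right state, take the point $z$ of Lemma 5 for $\xi^k=\zeta^{2k}$. Replace $\Phi(z)$ by a rational point with the same signs whose angles differ by at most $r_0^3$. Such a point is computable. This gives the required signs at even times.

In both runs, the left units tend to $1$ and the units $a^\pm$ tend to $i$. □

## 4. Undecidability Results for the Max-Cut Problem

We first pass from matrices to unweighted graphs by a standard blow-up. Let $M$ be symmetric of order $N\ge2$, with even integer entries and zero diagonal. For each index $a$ and each sign $\varepsilon$, take a cluster $(a,\varepsilon)$ of $\nu$ vertices. The *lift* of a vector $z$ has the value $\varepsilon z_a$ on this cluster.

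**Lemma 7.** *For each rational $s\in[0,1)$ and a suitable $\nu$, there is a connected regular simple graph on these vertices for which $C_s$ maps the lift of every $z$ to the lift of $Mz$. There is also a simple graph for which $-A$ has this property and whose only edges are $|M_{ab}|$-regular bipartite graphs between $(a,\varepsilon)$ and $(b,-\varepsilon\operatorname{sign}M_{ab})$.*

*Proof.* Identify each cluster with $\mathbb Z_\nu$. Joining $x$ in one cluster to $y$ in another when $x+y\in\{0,\dots,l-1\}$ gives an $l$-regular bipartite graph for $l\le\nu$. It is connected if $l\ge2$.

For $a\ne b$, join $(a,\varepsilon)$ to $(b,\varepsilon')$ with degree $l_0+\max\{0,-\varepsilon\varepsilon'M_{ab}\}$. The contributions of $l_0$ to $-A$ cancel on lifts, and the remaining edges give the lift of $Mz$. The choice $l_0=0$ gives the second graph.

For the first graph, take $l_0=2$. The degree in cluster $(a,\varepsilon)$ is then the even number $R_a=4(N-1)+\sum_b|M_{ab}|$. Choose $d$ such that $(1\pm s)d/2$ are integers and $(1-s)d\ge\max_aR_a$, and put $\nu=2d$. Add a regular graph of degree $((1+s)d-R_a)/2$ inside each cluster $(a,\varepsilon)$. Join $(a,+)$ to $(a,-)$ with degree $((1-s)d-R_a)/2$.

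The resulting graph is connected and $d$-regular, so $\rho=d$. On lifts, the added edges contribute $-sdI$ to $-A$, which cancels the shift. □

A *counter program* acts on finitely many nonnegative integer counters. Each instruction does one of three things: it increments a counter and jumps; it branches on whether a counter is zero, decrementing it if not; or it halts. There is a program $\Pi$ for which the set of inputs leading to a halt is undecidable [15].

We modify $\Pi$ so that, before each original instruction, it increments an extra counter and moves its contents to a second extra counter and back. In a nonhalting run, the gaps between original instructions then grow without bound. So the instruction sequence is not eventually periodic.

**Theorem 8.** *Let $s\in[0,1)$ be rational. There are a connected regular simple graph and a computable map from inputs of $\Pi$ to admissible rational starts such that (2), with $C=C_s$ and in exact arithmetic, behaves as follows.*

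1. *If $\Pi$ halts, then $z^k$ converges.*
2. *Otherwise, $\|z^{k+l}-z^k\|\ge2$ for all $k$ and $l=1,2,3$, and $z^k$ is not asymptotic to any periodic sequence.*

*In particular, for every fixed $\epsilon\in(0,2]$, termination on this graph is undecidable.*

*Moreover, for every $q\ge1$ there are a connected regular graph and an admissible rational start whose iterates under $C_s$ are asymptotic to a sequence of least period $q$.*

*Proof.* Take four disjoint copies of the instructions of $\Pi$, sharing the same counters. Encode a configuration by a vector $\xi$ with the following coordinates:

- the counters;
- for each instruction $\iota$, a number $x_\iota$, equal to $1$ if $\iota$ is current and $0$ otherwise;
- for each branching instruction $\iota$ on a counter $c$, the number $y_\iota=c+1-x_\iota$;
- a flag $x_*$, initially $0$.

A halting instruction sets $x_*=1$ and leaves no instruction current. After that, nothing changes.

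On encoded configurations, $x_\iota=1-\chi(x_\iota)$ and $x_*=1-\chi(x_*)$. A branching instruction is executed on a zero counter exactly when $\chi(y_\iota)=1$. It is executed on a nonzero counter exactly when $x_\iota-\chi(y_\iota)=1$. Hence the new values of $x_\iota$ and $x_*$, and the changes in the counters, are integer affine functions of $\chi(\xi)$. The new $y_\iota$ is the old value of its counter plus such a function.

One step of the program therefore has the form (5). The matrix $G$ keeps the counters, copies them to the coordinates $y_\iota$, and annihilates the rest. Thus $G^2=G$, and $F$ is a test map.

For $l=0,1,2,3$, let $\zeta^{4k+l}$ encode the configuration after $k$ steps, using copy $l$ of the instructions. Apply Lemmas 6 and 7.

If $\Pi$ halts, the four copies reach the same vector. Then $\zeta^k$ is eventually constant, and $z^k$ converges.

If $\Pi$ does not halt, $\chi(\zeta^k)$ determines the current instruction and its copy. So some coordinate has opposite signs at any two times that are incongruent modulo $4$. The sequence of signs is not eventually periodic. Since it takes finitely many values, it is not asymptotically periodic either.

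For the last assertion, let $\zeta^k$ run cyclically through the standard basis of $\mathbb Z^q$. Take for $G$ the fourth power of the cyclic shift, with $H=0$ and $b=0$. □

By Lemma 1, the restriction $s<1$ is sharp. It also follows that, on the first graph of Theorem 8, the iteration count of the terminating runs has no computable bound in terms of the bit length of the start.

The Mixing method [10] replaces $z_j$ by $\mathcal N(-(Az)_j)$, one vertex at a time, in a fixed cyclic order. It never decreases the relaxed cut value
$$\operatorname{val}(z)=\frac12\sum_{\{j,l\}\in E}\big(1-\operatorname{Re}z_j\bar z_l\big).$$
On a bipartite graph, the optimal value is $|E|$.

**Theorem 9.** *Let $\varepsilon>0$. There are a bipartite simple graph, a vertex order, and a computable map from inputs of $\Pi$ to rational starts such that the rank-two Mixing method, in exact arithmetic, never divides by zero and behaves as follows.*

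1. *If $\Pi$ halts, the iterates converge and their limiting value is at least $(1-\varepsilon)|E|$.*
2. *Otherwise, the iterates do not converge, and every iterate has value at most $(1/2+\varepsilon)|E|$.*

*Proof.* Use the test map of Theorem 8, and apply Lemma 5 with $\xi^k=\zeta^{2k}$. Let $\sigma_*$ be the sign unit of the flag. It equals $-1$ until the simulated program halts, and $+1$ afterwards.

Add left units $z',z''$ and right units $w',w''$, with zero entries in $Q$. For a positive integer $\Theta$, choose their entries in $P,u,h$ so that
$$\begin{aligned}w'&=\mathcal N(\Theta(z'+z'')+1),&w''&=\mathcal N(\Theta(z'+z'')-1),\\ z'&=\mathcal N(\Theta(w'+w'')+1),&z''&=\mathcal N(\Theta(w'+w'')+\sigma_*).\end{aligned}$$
By symmetry, the input of $\sigma_*$ gains the term $z''$. We also add the constant $1$ to that input. Start with $z'=w'=1$ and $z''=w''=-1$.

These four values persist while $\sigma_*=-1$, and the extra input $z''+1$ is zero during that time. Once $\sigma_*=1$, the unit $z''$ becomes $1$. In the next round $w''$ becomes $1$, and all four units then stay at $1$. The extra input is now positive, which agrees with $\sigma_*=1$. So the run of Lemma 5 is unchanged.

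Apply Lemma 3, and take the second graph of Lemma 7. It is bipartite. List the right vertices first. Since each side is an independent set, a sweep of the Mixing method is one round of the scheme. The assertions about convergence follow as in Theorem 8.

In Lemma 3, neither $\kappa$ nor the final multiplier depends on $\Theta$. For large $\Theta$, the edges that come from the four entries $\Theta$ are therefore at least a fraction $1-\varepsilon$ of all edges. While $z'=-z''$, half of these edges contribute $1$ to $\operatorname{val}$ and half contribute $0$. When all four units equal $1$, they all contribute $1$. □

Thus the nondegeneracy assumption in [10] cannot simply be dropped if the iterates are to converge from every admissible start. Theorems 8 and 9 also hold at every rank $p>2$, since the vectors can be placed in a plane.

## 5. Results for Random Starting Points

The starts of Section 4 satisfy exact symmetries. We now consider sets of starts of positive measure. A *two-cycle* is a pair $(V,W)$ with $T(V)=W$, $T(W)=V$, and $V\ne W$.

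**Lemma 10.** *Let $\Gamma$ be a nonempty compact set of two-cycles, closed under exchanging $V$ and $W$. Suppose that $g$ is constant on $\Gamma$ and strictly smaller elsewhere in a neighborhood of $\Gamma$. Then there is a nonempty open set of nondegenerate starts for which $(V^k,V^{k+1})$ stays in any prescribed neighborhood of $\Gamma$.*

*Proof.* The map $(V,W)\mapsto(W,T(W))$ is continuous near $\Gamma$, preserves $\Gamma$, and does not decrease $g$. Choose a small compact neighborhood $\mathcal U$ of $\Gamma$, and a neighborhood $\mathcal U'\subset\mathcal U$ that is mapped into $\mathcal U$. For small $\eta>0$, the set of points of $\mathcal U$ with $g>g(\Gamma)-\eta$ lies in $\mathcal U'$. It is therefore an invariant neighborhood of $\Gamma$. □

**Theorem 11.**

1. *Let $p\ge3$. Let $C$ be symmetric and nonsingular, with positive diagonal, and suppose that $C+\operatorname{Diag}(C)\succ0$. Then almost every start is admissible, and almost every start either is degenerate or converges to a fixed point of $T$. This applies to $C_s$ whenever $s>1/2$ and $C_s$ is nonsingular.*
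2. *If $p\ge2$ and $0\le s<1/2$, or if $p=2$ and $0\le s<1$, there is a connected simple graph with a nonempty open set of nondegenerate starts on which $\|V^{k+1}-V^k\|>1$ for all $k$.*

*Proof of part 1.* The equation $(CV)_j=0$ determines $v_j$ from the other rows. So the set where $T$ is undefined is closed and semialgebraic, of codimension at least $p-1\ge2$. Its complement is connected, and $T$ is analytic there.

Let $x$ maximize $x^TCx$ on $\{-1,1\}^n$. Then $x_j(Cx)_j\ge C_{jj}>0$, so $xv^T$ is a fixed point of $T$ for every unit vector $v$. The derivative there is $C$ followed by a positive diagonal scaling, which is invertible. The Jacobian of $T$ therefore vanishes only on a null set, and preimages of null sets are null. In particular, almost every start is admissible.

Now let $(V,W)$ be a two-cycle, with $CV=\Lambda W$ and $CW=\Lambda'V$ for positive diagonal matrices $\Lambda,\Lambda'$. For $d=V-W$,
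$$\langle d,Cd\rangle=-\frac12\sum_j(\lambda_j+\lambda_j')\|d_j\|^2 .$$
Since $C+\operatorname{Diag}(C)\succ0$, some $j$ satisfies $\lambda_j+\lambda_j'<2C_{jj}$. Hence $\lambda_j\lambda_j'<C_{jj}^2$.

Let $S$ be multiplication by $C$ on the tangent space at $V$, followed by projection onto the tangent space at $W$. The derivative of $T^2$ at $V$ is $\Lambda'^{-1}S^*\Lambda^{-1}S$. It is self-adjoint and positive semidefinite for the inner product weighted by $\Lambda'$, with Rayleigh quotient
$$\langle S\xi,\Lambda^{-1}S\xi\rangle/\langle\xi,\Lambda'\xi\rangle .$$
Because $p\ge3$, there is a unit vector orthogonal to both $v_j$ and $w_j$. Let $\xi$ have this vector in row $j$ and zeros elsewhere. Its quotient is at least $C_{jj}^2/(\lambda_j\lambda_j')>1$. Thus every two-cycle has an expanding direction.

We finish with the usual avoidance argument (compare [16]). In a chart at $V$, split the space into the eigenspaces $E_u$ with eigenvalues above $1$ and their orthogonal complement $E_c$. On a small closed ball, the nonlinear part of $T^2$ has an arbitrarily small Lipschitz constant. Suppose two distinct orbits of $T^2$ remain in the ball and their difference satisfies $\|\xi_c\|\le\|\xi_u\|$. This inequality then persists, and $\|\xi_u\|$ grows geometrically, which is impossible.

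So the closed set of points whose orbits remain in the ball meets each translate of $E_u$ at most once. It is null by Fubini's theorem. Countably many such balls cover, by their interiors, all points of two-cycles. Taking preimages shows that the starts converging to a two-cycle form a null set. Lemma 2 completes the proof. □

*Proof of part 2.* First let $s<1/2$. On the complete graph $K_n$, put $c=s(n-1)$. The eigenvalues of $C_s$ are $c+1$ and the simple eigenvalue $-(n-1-c)$, whose eigenvector is $\mathbf 1$. For large $n$, the latter is strictly larger in modulus. The maximizers of $g$ are then exactly the two-cycles $(\mathbf 1v^T,-\mathbf 1v^T)$, and Lemma 10 applies.

Now let $p=2$ and $0<s<1$. Choose $\delta_0\in(\pi/4,\pi/3)$ with $10s|\cos2\delta_0|<1-s$. Attach $l=\lfloor2(1-s)q\cos\delta_0\rfloor$ leaves to each vertex of $K_q$. Then $\rho=q+O(1)$. Put $c=s\rho$ and $t=q-1-c$.

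Let $z$ equal $e^{i\delta}$ on the clique and $-e^{i\gamma}$ on the leaves. The numbers $z_j(C_sz)_j$ are
$$-te^{2i\delta}+le^{i(\delta+\gamma)}\qquad\text{and}\qquad ce^{2i\gamma}+e^{i(\delta+\gamma)}.$$
They are real when
$$\sin2\delta=(l/t)\sin(\delta+\gamma),\qquad\sin2\gamma=-c^{-1}\sin(\delta+\gamma).$$
As $q\to\infty$, we have $l/t\to2\cos\delta_0$ and $c^{-1}\to0$. The limiting system has the solution $(\delta_0,0)$, with Jacobian determinant $-4\sin^2\delta_0\ne0$. For large $q$ there is therefore a nearby solution. Both numbers above are positive at this solution, so $(z,\bar z)$ is a two-cycle.

This pair is a critical point of $g$. Rotate the entries of $z$ and $\bar z$ by angles $x_j$ and $y_j$, respectively. The second-order term of $g$ is $-\frac12$ times

$$\sum_{j,k}(C_s)_{jk}\operatorname{Re}(z_jz_k)\,(x_j-y_k)^2 . \tag{12}$$

For large $q$, the coefficients in (12) are as follows:

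- $-\cos2\delta>0$ on clique edges;
- $\cos(\delta+\gamma)>1/2$ on leaf edges;
- $c\cos2\gamma>1$ on the diagonal at leaves;
- $c\cos2\delta<0$ on the diagonal at clique vertices.

For a clique vertex $j$ and one of its leaves $k$, the Cauchy–Schwarz inequality gives
$$\tfrac12(x_j-y_k)^2+(x_k-y_k)^2+\tfrac12(x_k-y_j)^2\ge\tfrac15(x_j-y_j)^2 .$$
For large $q$, the choice of $\delta_0$ gives $l/10>c|\cos2\delta|$. Half of the positive terms of (12) therefore dominate its negative terms. The positive terms connect all the variables, so (12) is positive unless all $x_j,y_k$ are equal.

Lemma 10 now applies to the common rotations of $(z,\bar z)$ and $(\bar z,z)$. Since $\|z-\bar z\|\ge\sqrt{2q}$, the proof is complete. □

## 6. Conclusion

On connected graphs, the semidefinite shift guarantees termination from every admissible start. With any smaller rational fraction of it, termination in exact arithmetic is undecidable on a fixed graph. Rank two is also exceptional for random starts. It can have stable cycles arbitrarily close to the full shift, while at higher ranks every two-cycle is unstable once $s>1/2$.

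The simulation uses exact symmetries and rapidly shrinking angles, so it makes no prediction about floating-point runs. We have not determined whether the degenerate starts in Theorem 11(1) always form a null set.
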